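# Sum or Product of Logarithms: Tight Worst-Case Rates for Policy Mixing in Tabular Maximum State Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for maximum state entropy repeatedly train a policy on a reward that favors rarely visited states, and return a mixture of the trained policies. MaxEnt-H, due to Hazan et al., weights them geometrically with a step size η. The paper *Rethink Maximum State Entropy* argues that η is unnecessary and proposes MaxEnt-V, which weights them equally. Its evidence consists of upper bounds and experiments.

We determine the worst-case entropy gap of both rules up to absolute constants, for finite MDPs with exact planning and exact state distributions. Let the number of states $S$ be large and the number of iterations be $T\ge S\log S$. With the unsmoothed reward $-\log d(s)$, the best η has gap of order $\frac ST\log S\cdot\log\frac TS$. Equal weights have gap of order $\frac ST(\log S+\log\frac TS)$, where the lower bound requires $T$ to be at most doubly exponential in $S$. No weights fixed in advance beat $\frac ST\log S$ with this reward, and linearly growing weights attain it. With tuned smoothing, the two rules both have order $\frac ST\log\frac TS$ in the same range of $T$. We also reduce the iteration bound of Hazan et al. from $\frac S{\varepsilon^2}\log\frac{\log S}\varepsilon$ to $\frac S\varepsilon\log\frac{\log S}\varepsilon$, and show that for small ε no tuning of their algorithm does better.

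## 1 Introduction

An agent with no task can explore by maximizing the entropy of the states it visits. Algorithm 1 shows the standard reduction of this problem to reinforcement learning. Its instances differ in how they sample earlier policies. MaxEnt-H (Hazan et al., 2019) gives each new policy probability η and discounts the older ones. MaxEnt-V (Anonymous, n.d.) samples all policies uniformly.

**Algorithm 1** Entropy maximization with prescribed weights.

**Require:** weights $\alpha_0,\dots,\alpha_T>0$, smoothing $\sigma\ge0$, initial policy $\pi_0$.

1. **for** $t=1,\dots,T$ **do**
2. Let $x_{t-1}$ be the state distribution obtained by sampling $\pi_i$, $i<t$, with probability proportional to $\alpha_i$.
3. Take as reward the gradient at $x_{t-1}$ of $H_\sigma(x)=-\sum_s x(s)\log(x(s)+\sigma)$.
4. Let $\pi_t$ be an optimal policy for this reward.
5. **end for**
6. **return** the mixture of $\pi_0,\dots,\pi_T$ with weights α.

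Anonymous (n.d.) calls η redundant. That paper observes that the guarantee of MaxEnt-H needs a tiny η and a large $T$, and proves a gap of $O((B+\beta\log T)/T)$ for MaxEnt-V on β-smooth, $B$-bounded objectives. These facts do not rank the two rules, since either guarantee could be loose. Moreover, the Shannon entropy has no finite smoothness constant. A ranking needs lower bounds, together with upper bounds that hold for the entropy itself. Table 1 gives both.

| Weights | Unsmoothed reward, $\sigma=0$ | Best σ |
|---|---|---|
| Geometric, best η (MaxEnt-H) | $\frac ST\,\log S\cdot\log\frac TS$ | $\frac ST\log\frac TS$ |
| Uniform (MaxEnt-V) | $\frac ST\left(\log S+\log\frac TS\right)$ | $\frac ST\log\frac TS$ |
| Best weights fixed in advance | $\frac ST\log S$ | not studied |

Table 1: Worst-case entropy gap, up to absolute constants, for large $S$ and $T\ge S\log S$. The lower bounds in the second row assume $T\le\exp(e^{cS})$.

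Our contributions are the following.

- We construct three families of hard MDPs: one for arbitrary weights, one for geometric weights and one for uniform weights. None relies on unfavorable tie-breaking.
- We prove an upper bound for the unsmoothed reward that needs neither a smoothness constant nor a floor on the state probabilities.
- We find the exact order of the iteration complexity of MaxEnt-H, which is smaller than its published bound by a factor $1/\varepsilon$.

## 2 Preliminary

**Induced state distributions:** We consider MDPs with at most $S$ states, finitely many actions and discount γ. A policy π induces the distribution $d_\pi(s)=(1-\gamma)\sum_{i\ge0}\gamma^i\Pr(s_i=s\mid\pi)$. These distributions form a polytope $K$. A policy is optimal for a state reward $r$ when $d_\pi$ maximizes $\langle v,r\rangle$ over $v\in K$. Our upper bounds hold for every γ, and our lower bounds for each $\gamma\in[1/2,1)$.

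**Schedules:** A schedule is a vector $\alpha=(\alpha_0,\dots,\alpha_T)$ of positive weights with sum one, chosen without seeing the MDP. Put $W_t=\sum_{i\le t}\alpha_i$, $\eta_t=\alpha_t/W_t$ and $v_t=d_{\pi_t}$. Algorithm 1 becomes

$$x_0=v_0,\qquad v_t\in\arg\max_{v\in K}\langle v,\rho_\sigma(x_{t-1})\rangle,\qquad x_t=(1-\eta_t)x_{t-1}+\eta_tv_t. \tag{1}$$

Here $\rho_\sigma(z)=-\log(z+\sigma)-z/(z+\sigma)$ is applied to each coordinate. This function is strictly decreasing and convex. When $\sigma=0$ we require $v_0$ to be positive on all states, so that rewards are finite. The uniformly random policy satisfies this once unreachable states are deleted.

**Worst-case gap:** Performance is always measured by the Shannon entropy $H=H_0$. Define

$$G_\sigma(S,\alpha)=\sup\Big[\max_{x\in K}H(x)-H(x_T)\Big],$$

where the supremum is over MDPs, initial policies and runs of (1).

Logarithms are natural. The letters $c$ and $S_0$ denote sufficiently small and sufficiently large positive absolute constants, and $\asymp$ means equality up to absolute constant factors. We write $e_s$ for the point mass at $s$, and $u_X$ for the uniform distribution on a set $X$.

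### 2.1 Geometric Weights (MaxEnt-H)

The schedule $\mathrm{geo}(\eta)$, for $0<\eta<1$, has $\eta_t=\eta$ for all $t\ge1$. Thus $\alpha_0=(1-\eta)^T$ and $\alpha_t=\eta(1-\eta)^{T-t}$. Hazan et al. (2019) obtain gap ε with $\sigma\asymp\varepsilon/S$, $\eta\asymp\varepsilon^2/S$ and $T=O\big(\frac S{\varepsilon^2}\log\frac{\log S}\varepsilon\big)$.

### 2.2 Uniform Weights (MaxEnt-V)

The schedule $\mathrm{unif}$ has $\alpha_t=1/(T+1)$. Up to an additive constant, the nearest-neighbor reward of MaxEnt-V is minus the logarithm of a density estimate (Anonymous, n.d., Proposition 1). With exact state distributions, its counterpart is the case $\sigma=0$ of (1).

## 3 Analysis of the Sampling Rules

Our first lower bound applies to every schedule. With the unsmoothed reward, an MDP can waste any chosen block of about $S/3$ consecutive iterations.

**Proposition 1** *Let $S\ge7$ and $n=\lfloor(S-1)/3\rfloor$. For every schedule and every nonempty set $I\subseteq\{1,\dots,T\}$ of at most $n$ consecutive indices,*

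$$G_0(S,\alpha)\ \ge\ \frac{\log 2n}{72}\Big(\alpha_0+\sum_{t\in I}\alpha_t\Big).$$

*Moreover, $G_\sigma(S,\alpha)\ge\frac16\alpha_0\log2n$ for every $\sigma\ge0$.*

The example contains low-entropy actions, each of which has a tiny chance of reaching an extremely rare state. The reward of that state makes the action look optimal at one chosen time. One would expect a wasted iteration to make the next such action less attractive. We arrange their supports so that each one triggers the next. Geometric weights suffer most, because they must put substantial weight on recent policies in order to forget $\pi_0$.

Smoothing caps the reward of rare states and defeats this example. The next two examples work for every σ.

**Proposition 2** *For all $S\ge10$, $\sigma\ge0$, $\eta\in(0,1)$ and $T\ge1$,*

$$G_\sigma(S,\mathrm{geo}(\eta))\ \ge\ c\min\{1,S\eta\}.$$

Here the planner keeps returning to the state it has neglected longest. Each such visit looks better than the action of highest entropy, even though it loses order $\min\{1,S\eta\}$.

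Under uniform weights the imbalance between states shrinks over time, so a single trap of this kind eventually releases the planner. We need a new trap at each doubling of time, and the later, cheaper traps must not be usable early.

**Proposition 3** *For $S\ge S_0$, $2S\le T\le\exp(e^{cS})$ and every $\sigma\ge0$,*

$$G_\sigma(S,\mathrm{unif})\ \ge\ c\,\frac ST\log\frac TS.$$

In this example the planner repeatedly writes a codeword into the visit counts and then gives up entropy to erase it. Each time scale has its own codeword. The codewords are far apart, so an action that erases one is of little use on another.

## 4 The True Rates

The lower bounds are matched by the next two theorems.

**Theorem 1** *Suppose $\alpha_1\le\dots\le\alpha_T$ and $2/3\ge\eta_1\ge\dots\ge\eta_T$. Then*

$$G_0(S,\alpha)\ \le\ 2\alpha_0(1+\log S)+S\alpha_T(4\log S+11)+6S\sum_{t=1}^T\alpha_t\eta_t. \tag{2}$$

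The last term is the usual Frank–Wolfe error, with $S$ in place of the smoothness constant. The middle term accounts for the unboundedness of the reward. Its proof uses the optimality of the planner a second time: if a very rare state supplies much of a policy's reward, that policy visits it within a factor $4S$ of the largest possible probability.

**Theorem 2** *For every $\eta\in(0,1)$, the choice $\sigma=\eta$ gives*

$$G_\eta(S,\mathrm{geo}(\eta))\ \le\ 4(1-\eta)^T\log S+45S\eta. \tag{3}$$

*For $T\ge2S$, the choice $\sigma=1/T$ gives $G_{1/T}(S,\mathrm{unif})=O\big(\frac ST\log\frac TS\big)$.*

Combining the bounds gives our main result.

**Theorem 3** *Let $S\ge S_0$.*

*(a) For all $\eta\in(0,1)$ and $T\ge1$,*

$$G_0(S,\mathrm{geo}(\eta))\asymp\min\{1,\ (1-\eta)^T+S\eta\}\,\log S.$$

*(b) For $T\ge S\log S$, the five rates in Table 1 hold, with the restriction $T\le\exp(e^{cS})$ on the lower bounds for uniform weights. The rate in the last row is attained by $\alpha_t\propto t+1$.*

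*(c) For $0<\varepsilon\le c$, the least $T$ for which some η and σ give $G_\sigma(S,\mathrm{geo}(\eta))\le\varepsilon$ is of order $\frac S\varepsilon\log\frac{\log S}\varepsilon$.*

## 5 What Does η Buy?

In the worst case and up to constants, it buys nothing. With tuned smoothing, the best η only matches uniform sampling in the range of Table 1. Without smoothing it is worse by a factor of order $\min\{\log S,\log(T/S)\}$. This proves a worst-case form of the redundancy claim of Anonymous (n.d.).

Theorem 3 also shows how far MaxEnt-V can be improved by prescribing other weights while keeping its reward. When $T$ is bounded by a fixed power of $S$, uniform weights are optimal up to a constant. For larger $T$ in our range, the possible gain is exactly of order $\log T/\log S$, and linear weights achieve it.

The scope of these conclusions is as follows.

- The hard MDPs may depend on $S$, $T$, σ and the schedule. The one in Proposition 1 uses extremely small transition probabilities.
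- The lower bounds concern Algorithm 1. They do not cover line search or other adaptive choices of weights.
- The schedule $\mathrm{geo}(\eta)$ starts with all weight on $\pi_0$, as in the theorem of Hazan et al. The renormalized weights $\alpha_t\propto(1-\eta)^{T-t}$ tend to uniform weights as $\eta\to0$. For them, Proposition 1 still gives $G_0\ge c\min\{1,S\eta\}\log S$.
- We do not analyze nearest-neighbor estimation error.

## 6 Related Works

**State Entropy Maximization** Hazan et al. (2019) introduced the reduction to planning. Lee et al. (2019) used uniform averaging, viewed as fictitious play, and Liu & Abbeel (2021) used nearest-neighbor rewards. The closest upper bound is due to Tiapkin et al. (2023), who relate entropy maximization to log-loss prediction with pseudo-counts. With an exact planner, their argument gives a gap of order $S\log T/T$ for uniform weights. We therefore regard the second statement of Theorem 2 as essentially known, and we borrow the telescoping of log-counts from this line of work. To our knowledge, the bounds (2) and (3) and the matching lower bounds are new.

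**Frank–Wolfe Methods** Recursion (1) is the Frank–Wolfe method with prescribed step sizes. For smooth objectives, steps $2/(t+2)$ give error $O(1/T)$ (Jaggi, 2013), and Freund & Grigas (2016) analyze simple averaging and constant steps. Wirth et al. (2023) record $O(\log T/T)$ as the best known general rate for simple averaging. The classical lower bounds of Jaggi (2013) and Lan (2013) use sparsity and need fewer iterations than dimensions, whereas we treat $T>S$. Harks (2026) obtains sharp rates on a fixed polytope, with constants that depend on the instance. His lower bounds use the weight retained by the starting point and the oscillation between vertices. The same two mechanisms underlie the $\alpha_0$ term of Proposition 1 and Proposition 2.

## 7 Conclusion

For tabular MDPs with exact oracles and the unsmoothed reward, geometric sampling pays the product of $\log S$ and $\log(T/S)$, and uniform sampling pays at most their sum. Every prescribed schedule pays the first logarithm, and linear weights avoid the second. Smoothing removes the first logarithm for both rules and makes the iteration complexity of MaxEnt-H nearly linear in $S/\varepsilon$.

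## References

Anonymous. Rethink maximum state entropy. Manuscript under double-blind review, n.d.

R. M. Freund and P. Grigas. New analysis and results for the Frank–Wolfe method. *Mathematical Programming*, 155:199–230, 2016.

T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.

E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

L. Lee, B. Eysenbach, E. Parisotto, E. Xing, S. Levine, and R. Salakhutdinov. Efficient exploration via state marginal matching. arXiv:1906.05274, 2019.

H. Liu and P. Abbeel. Behavior from the void: Unsupervised active pre-training. *NeurIPS*, 2021.

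D. Tiapkin et al. Fast rates for maximum entropy exploration. *ICML*, 2023.

E. Wirth, T. Kerdreux, and S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.

## A Appendix

### A.1 Proofs

We specify each hard MDP by a finite list of distributions $v^a$, called actions, and a distribution $d_0$ such that $v^a\ge d_0/2$ for all $a$. For $\gamma\ge1/2$, start from $d_0$ and set

$$P(\cdot\mid s,a)=\big(v^a-(1-\gamma)d_0\big)/\gamma.$$

A policy with normalized discounted action frequencies $w_a$ then induces $\sum_aw_av^a$. Hence $K$ is the convex hull of the actions. If one action has strictly larger reward than all the others, it is the unique maximizer in (1).

#### A.1.1 Proof of Proposition 1

**Shortening the block.** Let $b=\max I$, and let $I'$ be the longest final segment of $I$, possibly empty, of weight at most $W_b/6$. If $I'=I$ or $I'$ has weight at least $W_b/12$, replace $I$ by $I'$. Otherwise the last index of $I\setminus I'$ has weight more than $W_b/12$, and we replace $I$ by this single index. In either case at least $1/12$ of the weight of $I$ remains.

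Write $I=\{t_0+1,\dots,t_1\}$, $w=\sum_{t\in I}\alpha_t$ and $W=W_{t_0}$. Now either $|I|=1$ or $w\le W/5$.

**The actions.** Take a hub state $o$ and a set $X$ of $m=2n\ge4$ other states. For $i\in I$ choose disjoint sets $X_i\subseteq X$ of size $m_i=\lceil n\alpha_i/w\rceil$. This is possible because $\sum_im_i\le n+|I|\le m$. Let $d_0=e_o$ and define

$$g=\tfrac12e_o+\tfrac12u_X,\qquad v^0=\tfrac23e_o+\tfrac13u_X,\qquad v^i=\tfrac23e_o+\tfrac13u_{X_i}\quad(i\in I).$$

Every action $v\ne g$ satisfies $\langle v,-\log g\rangle=H(g)-\frac16\log m$. So a mixture $x$ that puts total weight $w'$ on these actions has

$$H(x)\le\langle x,-\log g\rangle=H(g)-\tfrac16w'\log m. \tag{4}$$

Taking $v_0=v^0$ proves the last statement of the proposition, whatever the reward.

**A reference sequence.** Let $v_0=v^0$, $v_t=g$ for $1\le t\le t_0$, and $v_t=v^t$ for $t\in I$. For $1\le t\le t_1$ put

$$A_t=\langle v^{t_1}-g,\,-\log x_{t-1}\rangle.$$

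At step $t$, the states of $X_i$ with $i\ge t$ all have the least mass in $X$. Hence each $v^i$ with $i\ge t$ has reward advantage exactly $A_t$ over $g$. The action $v^0$ and each $v^i$ with $i<t$ have advantage at most $A_t$.

We claim that $A_1<\dots<A_{t_1}<0$. For $t\le t_0+1$,

$$A_t=-\tfrac16\log\frac{m\,x_{t-1}(o)}{1-x_{t-1}(o)},\qquad x_{t-1}(o)=\tfrac12+\frac{\alpha_0}{6W_{t-1}}.$$

This is strictly increasing in $t$ and less than $-\frac16\log m$, which proves the claim if $|I|=1$.

Otherwise put $a=x_{t_0}(o)\in(1/2,2/3]$. For $t\in I$ with $t<t_1$, computing with the unnormalized masses $W_tx_t$ gives

$$A_{t+1}-A_t=\frac{m_t}{2m}\log(1+z)-\frac16\log\Big(1+\frac{2\alpha_t}{3W_{t-1}x_{t-1}(o)}\Big),\qquad z=\frac{m\alpha_t}{3m_t(1-a)W}.$$

Since $m_t/m\ge\alpha_t/(2w)$, we have $z\le2w/W\le2/5$, and so $\frac57z\le\log(1+z)\le z$. The first term therefore lies between $\frac5{21}\alpha_t/W$ and $\frac12\alpha_t/W$. The subtracted term lies between $0$ and $\frac29\alpha_t/W$. As $\frac5{21}>\frac29$, the sequence increases. Also $A_{t_1}\le-\frac16\log4+\frac1{10}<0$. The claim follows.

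**Making it the actual run.** For $i\in I$ choose $b_i>0$ with $-A_i<b_i<-A_{i-1}$, where $A_0=-\infty$. Add a new state $z_i$, so that there are at most $3n+1\le S$ states in all. For small $p>0$, modify the actions as follows.

- In $v^i$, move mass $p$ from $o$ to $z_i$.
- In $v^0$, move mass $e^{-b_i/p}$ from $o$ to $z_i$, for every $i\in I$.

Follow the reference sequence and let $p\to0$. At steps $t\le i$, the state $z_i$ contributes $p\log(W_{t-1}e^{b_i/p}/\alpha_0)\to b_i$ to $\langle v^i,-\log x_{t-1}\rangle$. At later steps it contributes at most $p\log(1/(\alpha_ip))\to0$. Its contribution to the reward of $v^0$ also tends to zero.

So at step $t\in I$, only $v^t$ has a positive limiting advantage over $g$. At steps $t\le t_0$, every action other than $g$ has a negative one. For small $p$, the reference sequence is therefore the unique run through step $t_1$.

Whatever happens later, $x_T$ is within $o(1)$ of a mixture of the unmodified actions with $w'\ge\alpha_0+w$. Inequality (4) and the uniform continuity of $H$ finish the proof. ∎

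#### A.1.2 Proof of Proposition 2

**A common setting.** This proof and the next use three disjoint sets $X,Y,Y'$ of $M$ states each, and four more states $z_1,\dots,z_4$. The baseline distribution $q=d_0$ has

- mass $\frac1{5M}$ on each state of $X$ and $Y$;
- mass $\frac2{5M}$ on each state of $Y'$;
- masses $\frac1{25},\frac1{25},\frac1{25},\frac2{25}$ on $z_1,\dots,z_4$.

The distribution $q$ is itself an action. The *advantage* of an action $v$ under a reward $r$ is $\langle v-q,r\rangle$. Put $\theta=1/50$ and $h=u_{Y'}-u_Y$.

An action has *toll* $\phi\in[0,1/10]$ if it equals $q+\phi h$ plus a transfer of mass, outside $Y\cup Y'$, among states of equal baseline mass. A mixture $x$ with average toll $\bar\phi$ satisfies

$$H(x)\le\langle x,-\log q\rangle=H(q)-\bar\phi\log2. \tag{5}$$

Let $\kappa=1/(\sigma+1/M)$. Since $-\rho_\sigma'(z)=\frac1{z+\sigma}+\frac\sigma{(z+\sigma)^2}$,

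$$\kappa\le-\rho_\sigma'(z)\le20\kappa\qquad\text{for }\tfrac1{10M}\le z\le\tfrac1M. \tag{6}$$

The states of $Y$ and $Y'$ have masses $(1/5-\bar\phi)/M$ and $(2/5+\bar\phi)/M$. So a toll φ lowers an action's advantage by $\lambda\phi$, where λ depends on the current mixture and

$$\frac\kappa{5M}\le\lambda\le\frac{20\kappa}M. \tag{7}$$

**The trap.** Take $M=\max\{2,\min\{\lfloor(S-4)/3\rfloor,\lfloor1/\eta\rfloor\}\}$ and $\phi=\theta^2M\eta/200$. Besides $q$, the actions are

$$q+\theta(e_s-u_X)+\phi h,\qquad s\in X.$$

Let $\pi_0$ play these $M$ actions with probabilities

$$w_k=\frac{\eta(1-\eta)^k}{1-(1-\eta)^M},\qquad k=0,\dots,M-1.$$

Either $M=2$ or $M\eta\le1$. In both cases $w_0\le2/M$ and $(M-1)\eta\le1$. The masses on $X$ therefore lie in the range of (6). Furthermore,

$$\frac1{w_{M-1}}=\sum_{i=0}^{M-1}(1-\eta)^{-i}\ge M\Big(1+\frac{(M-1)\eta}2\Big),$$

which gives $1/M-w_{M-1}\ge(M-1)\eta/(3M)\ge\eta/6$.

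Among the tolled actions, the one of least current weight has strictly the largest reward. By (6) and (7), its advantage is at least

$$\frac{\kappa\theta^2\eta}6-\frac{20\kappa\phi}M=\kappa\theta^2\eta\Big(\frac16-\frac1{10}\Big)>0.$$

So it is chosen. Its weight becomes $(1-\eta)w_{M-1}+\eta=w_0$, and every other weight $w_k$ becomes $w_{k+1}$. The new mixture is a relabeling of the old one, and the argument repeats forever. By (5), the gap is at least $\phi\log2\ge c\min\{1,S\eta\}$. ∎

#### A.1.3 Proof of Proposition 3

Use the setting of A.1.2 with $M=2m$, where $m$ is the largest multiple of 16 with $6m+4\le S$. We choose $S_0$ so that $m>80000$.

**The code.** Let $J=\lceil\log_2T\rceil$. Choose $\omega^1,\dots,\omega^J\in\{\pm1\}^m$ with $\langle\omega^i,\omega^j\rangle\le m/4$ for $i\ne j$. By Hoeffding's inequality, a random sign vector violates one such constraint with probability at most $e^{-m/32}$. The greedy Gilbert–Varshamov construction thus succeeds when $J\le e^{m/32}$, and our bound on $T$ ensures this.

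**The actions.** Split $X$ into pairs $\{s_k,s_k'\}$, $1\le k\le m$, and put

$$g_k=e_{s_k}+e_{s_k'},\qquad f_k=e_{s_k}-e_{s_k'},\qquad \bar g=\frac1m\sum_kg_k,\qquad\chi_j=\frac1m\sum_k\omega^j_kf_k.$$

For $1\le j\le J$ let $\phi_j=\theta^22^{-j}/100$, and introduce these actions.

| Label | Name | Distribution |
|---|---|---|
| $(j,k)$, $1\le k\le m$ | write | $q+\theta(g_k-\bar g+\frac14\omega^j_kf_k)$ |
| $(j,m+1)$ | slow erase | $q-\theta\chi_j$ |
| $(j,m+2)$ | fast erase | $q-2\theta\chi_j+\phi_jh$ |

The action $q$ has label $(0,0)$. The initial policy plays one further action, $v_0=q+\theta(e_{z_1}-e_{z_2})$. All actions are at least $q/2$. The action $v_0$ always has negative advantage, since $z_1$ has more mass than $z_2$.

**A reference run.** Before step $t$, call the restriction of $t(x_{t-1}-q)$ to $X$ the *deviation*. A *round of stage $j$* starts from deviation zero. It plays $(j,1),\dots,(j,m)$, which produces deviation $\frac m4\theta\chi_j$. It then plays the better of the two erase actions of stage $j$, with ties going to the slow one, until the deviation is zero again. Stage $j$ consists of $2^{j-1}$ rounds, and the stages are played in order.

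We check by induction over the steps that every action played is optimal and that erasing never overshoots zero. Each round then has between $m$ and $5m/4$ steps. In particular, the $J$ stages cover at least $T$ steps, and the erase steps of stage $j$ satisfy

$$2^{j-1}m<t\le2^{j+1}m. \tag{8}$$

*Writing.* At deviation zero, every labeled action without a toll has advantage zero and is optimal. Now suppose that a fraction $\tau\in(0,1)$ of the pairs has been written. The deviation equals $-\theta\tau$ on the unwritten pairs, and $\theta(1-\tau\pm\frac14)$ on the two states of each written pair. Call the corresponding rewards $r_0$ and $r_\pm$, and put

$$\Delta=r_--r_+>0,\qquad E=2r_0-r_+-r_-.$$

Convexity of $\rho_\sigma$ gives $r_0-r_-\ge\frac32\Delta$, so $E\ge4\Delta$. The advantages are

- exactly $\theta\tau E$ for any write on an unwritten pair;
- at most $\theta(\tau E-E+\Delta/4)$ for any write on a written pair;
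- at most $2\theta\tau\Delta$ for any erase.

Thus the optimal actions are precisely the writes on unwritten pairs.

*Erasing.* Suppose the deviation is $N\theta\chi_j$ for an integer $1\le N\le m/4$. The states of $X$ have masses $\frac1{5M}\pm\frac{\theta N}{mt}$, which lie in the range of (6). The difference Δ between their two rewards satisfies

$$\frac{2\kappa\theta N}{mt}\le\Delta\le\frac{40\kappa\theta N}{mt}.$$

Writes have advantage at most $\theta\Delta/4$. By the choice of code, erase actions of other stages have advantage at most $\theta\Delta/2$. The slow and fast erase actions of stage $j$ have advantages $\theta\Delta$ and $2\theta\Delta-\lambda\phi_j$. So the better of these two is optimal, and the fast one is played exactly when $\theta\Delta>\lambda\phi_j$.

If $N=1$, then (7) and (8) give

$$\theta\Delta\le\frac{80\kappa\theta^2}{2^jm^2}<\frac{\kappa\theta^2}{1000\cdot2^jm}\le\lambda\phi_j.$$

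The slow action is played, so there is no overshoot. This completes the induction.

If $N\ge m/8$, then

$$\theta\Delta\ge\frac{\kappa\theta^2}{8\cdot2^jm}>\frac{\kappa\theta^2}{10\cdot2^jm}\ge\lambda\phi_j.$$

Hence each round plays the fast action at least $m/16$ times.

**The gap.** A complete stage pays total toll at least $2^{j-1}\cdot\frac m{16}\cdot\phi_j=\theta^2m/3200$. At least $\lfloor\log_2(T/2m)\rfloor\ge\log_2(T/S)$ stages are complete by step $T$. By (5), the gap is at least

$$\frac{\theta^2m}{3200\,(T+1)}\log\frac TS.$$

**Removing ties.** Along the reference run, the reward difference $\nu_t=r(z_2)-r(z_1)$ at step $t$ is strictly decreasing in $t$. The difference $\mu=r(z_3)-r(z_4)>0$ is constant. Choose numbers $\hat\nu_j$, distinct from every $\nu_t$, such that $\nu_t<\hat\nu_j$ exactly when step $t$ belongs to stage $j$ or later. For small $\zeta>0$, add to the action labeled $(j,k)$ the vector

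$$\zeta\Big[j(e_{z_1}-e_{z_2})+\Big(\sum_{i=1}^j\hat\nu_i-\zeta k\Big)\frac{e_{z_3}-e_{z_4}}\mu\Big].$$

Only the coordinates $z_1,\dots,z_4$ are affected. The advantage of this action changes by $\zeta\sum_{i\le j}(\hat\nu_i-\nu_t)+O(\zeta^2)$, and the leading term is uniquely largest for the current stage. Within one stage, the change is strictly decreasing in $k$.

At every step, the reference action is the optimal action of the current stage with least $k$. For small ζ it is therefore the unique optimum at all $T$ steps. The gap changes by $o(1)$ as $\zeta\to0$. ∎

#### A.1.4 Proof of Theorem 1

Let $q$ maximize $H$ on $K$, and put $H^*=H(q)$ and $\mathrm{gap}=H^*-H(x_T)$. The vector $q$ is positive, since otherwise moving toward $v_0$ would increase $H$. First-order optimality gives $\mathrm{KL}(x\|q)\le H^*-H(x)$ for $x\in K$. The squared Hellinger distance

$$D_t=\sum_s\big(\sqrt{x_t(s)}-\sqrt{q(s)}\big)^2$$

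is at most 2, and at most the KL divergence in either direction. In particular $D_T\le\mathrm{gap}$.

**Step 1: the loss of one iteration.** Put $n_t=W_tx_t=n_{t-1}+\alpha_tv_t$. Since cross-entropy is at least entropy,

$$W_tH(x_t)=\langle n_{t-1}+\alpha_tv_t,-\log x_t\rangle\ge W_{t-1}H(x_{t-1})+\alpha_t\langle v_t,-\log x_t\rangle.$$

Summing over $t$ gives

$$\mathrm{gap}\le\alpha_0\log S+\sum_{t=1}^T\alpha_t\ell_t,\qquad\ell_t:=H^*-\langle v_t,-\log x_t\rangle\le\log S. \tag{9}$$

Let $M_t=\langle v_t,-\log x_{t-1}\rangle$ and $p_s=\max_{v\in K}v(s)$. The optimality of $v_t$ and the inequality $-\log x_{t-1}\ge0$ imply

$$M_t\ge H^*+D_{t-1},\qquad M_t\ge p_s\log\frac1{x_{t-1}(s)}\quad\text{for every }s. \tag{10}$$

Define coordinatewise

$$a_t=\log\Big(1+\frac{\alpha_t}{n_{t-1}}\Big),\qquad b_t=\log\Big(1+\frac{\alpha_t}{n_t}\Big)\le a_t.$$

Then

$$\log\frac{x_t}{x_{t-1}}\le\log\frac{n_t}{n_{t-1}}=a_t-b_t+\log\frac{n_t+\alpha_t}{n_{t-1}+\alpha_t}. \tag{11}$$

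Set $L=2\log S+4$, and introduce two sums of nonnegative terms:

$$U_t=\sum_s\log\frac{n_t(s)+\alpha_t}{n_{t-1}(s)+\alpha_t},\qquad R_t=\sum_s\big[\min\{p_sa_t(s),L\}-\min\{p_sb_t(s),L\}\big].$$

**Step 2: rare states.** We claim that

$$\ell_t+\tfrac12D_{t-1}\le U_t+R_t. \tag{12}$$

Call $s$ *rare* if $p_sa_t(s)>L$, and put $Z=\sum_{s\text{ rare}}v_t(s)a_t(s)$. For any other state, $v_t(s)(a_t(s)-b_t(s))$ is at most its term in $R_t$. Hence (11) gives

$$\ell_t\le H^*-M_t+Z+U_t+R_t. \tag{13}$$

If no state is rare, (12) follows from (10) and (13).

Suppose some state is rare. Since $\eta_t\le2/3$, we have $a_t\le\log(3/x_{t-1})$, so (10) gives $p_sa_t(s)\le M_t+\log3$ for every $s$. Consequently $M_t\ge L-\log3\ge2\log S+2$, and $p_sa_t(s)\le2M_t$. There are two cases.

If $Z\le M_t/2$, then $H^*-M_t+Z\le-1\le-D_{t-1}/2$, and (13) gives (12).

If $Z>M_t/2$, some rare state has $v_t(s)a_t(s)>M_t/(2S)$, and hence $v_t(s)\ge p_s/(4S)$. Since $n_t(s)\ge\alpha_tv_t(s)$,

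$$p_sb_t(s)\le p_s\log(1+4S/p_s)\le\log(1+4S).$$

This state alone contributes at least $L-\log(1+4S)\ge\log S+1$ to $R_t$. As $\ell_t\le\log S$ and $D_{t-1}\le2$, (12) holds again.

**Step 3: summing $R_t$.** Fix $s$ and put $F_t(y)=y\min\{p_s\log(1+y/n_t(s)),L\}$ for $y\ge0$. This function is nonnegative, vanishes at zero, and is $(L+1)$-Lipschitz. The contribution of $s$ to $\sum_t\alpha_tR_t$ is

$$\sum_{t=1}^T[F_{t-1}(\alpha_t)-F_t(\alpha_t)]\le F_0(\alpha_1)+\sum_{t=1}^{T-1}[F_t(\alpha_{t+1})-F_t(\alpha_t)]\le(L+1)\alpha_T,$$

because $\alpha_1\le\dots\le\alpha_T$. Therefore

$$\sum_t\alpha_tR_t\le(L+1)S\alpha_T. \tag{14}$$

**Step 4: summing $U_t$.** Put

$$P_t(y)=\sum_sy\log\frac{n_t(s)+y}{W_tq(s)+y}.$$

For each state,

$$\log\frac{W_tq(s)+\alpha_t}{W_{t-1}q(s)+\alpha_t}\le\frac{\alpha_tq(s)}{W_{t-1}q(s)+\alpha_t}\le\eta_t.$$

It follows that

$$\alpha_tU_t\le P_t(\alpha_t)-P_{t-1}(\alpha_t)+S\alpha_t\eta_t. \tag{15}$$

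The function $u\mapsto\log(u^2+y)$ is $y^{-1/2}$-Lipschitz, so $\big|\log\frac{n+y}{n'+y}\big|\le|\sqrt n-\sqrt{n'}|/\sqrt y$ for $n,n'\ge0$. The derivative of $y\log\frac{n+y}{n'+y}$ in $y$ equals $\int_{n'}^n\frac{u}{(u+y)^2}\,du$. Its absolute value is at most $\big|\log\frac{n+y}{n'+y}\big|$. By Cauchy–Schwarz,

$$|P_t(y)|\le\sqrt{ySW_tD_t},\qquad|P_t'(y)|\le\sqrt{SW_tD_t/y}.$$

For $t\ge1$, the assumption $\eta_t\ge\eta_{t+1}$ gives $\alpha_t/\alpha_{t+1}\ge W_t/W_{t+1}=1-\eta_{t+1}$. Hence $0\le\sqrt{\alpha_{t+1}}-\sqrt{\alpha_t}\le\eta_{t+1}\sqrt{\alpha_{t+1}}$. Integrating the bound on $P_t'$ and using $W_t\eta_{t+1}\le\alpha_{t+1}$, we get

$$|P_t(\alpha_{t+1})-P_t(\alpha_t)|\le2\eta_{t+1}\sqrt{\alpha_{t+1}SW_tD_t}\le\tfrac12\alpha_{t+1}D_t+2S\alpha_{t+1}\eta_{t+1}.$$

The two end terms satisfy

$$-P_0(\alpha_1)\le\sum_s\alpha_1\log\Big(1+\frac{\alpha_0q(s)}{\alpha_1}\Big)\le\alpha_0,\qquad P_T(\alpha_T)\le\sqrt{S\alpha_TD_T}\le\tfrac12\mathrm{gap}+\tfrac12S\alpha_T.$$

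Summing (15) now yields

$$\sum_t\alpha_t\big(U_t-\tfrac12D_{t-1}\big)\le\alpha_0+\tfrac12\mathrm{gap}+\tfrac12S\alpha_T+3S\sum_t\alpha_t\eta_t. \tag{16}$$

Substituting (12), (14) and (16) into (9) and solving for the gap gives (2). ∎

#### A.1.5 Proof of Theorem 2

Let $\sigma>0$ and let $q$ maximize $H_\sigma$ on $K$. Define

$$E_t=H_\sigma(q)-H_\sigma(x_t),\qquad D_t=\sum_s\big(\sqrt{x_t(s)+\sigma}-\sqrt{q(s)+\sigma}\big)^2,\qquad\Lambda_t=\sum_s\log\frac{x_t(s)+\sigma}{q(s)+\sigma}.$$

Since $0\le H-H_\sigma\le S\sigma$, the gap is at most $E_T+S\sigma$, and $E_0\le\log S+S\sigma$.

We have $\frac1{z+\sigma}\le-\rho_\sigma'(z)\le\frac2{z+\sigma}$. Also $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ for $a,b>0$. So the Bregman divergence of $-H_\sigma$ between $x_t$ and $q$ is at least $D_t$, in either order. With the optimality of $q$ and of $v_{t+1}$, this gives

$$E_t\ge D_t,\qquad\langle\rho_\sigma(x_t),v_{t+1}-x_t\rangle\ge E_t+D_t. \tag{17}$$

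Put $\lambda_t=\log\frac{x_t+\sigma}{x_{t-1}+\sigma}$ coordinatewise. Concavity and the upper bound on $-\rho_\sigma'$ give

$$H_\sigma(x_t)-H_\sigma(x_{t-1})\ge\langle\rho_\sigma(x_t),x_t-x_{t-1}\rangle\ge\langle\rho_\sigma(x_{t-1})-2\lambda_t,\,x_t-x_{t-1}\rangle.$$

By (17),

$$E_t\le(1-\eta_t)E_{t-1}-\eta_tD_{t-1}+2\eta_t\langle\lambda_t,v_t-x_{t-1}\rangle. \tag{18}$$

If $\eta_t\le1/2$, then $\lambda_t\ge\log(1-\eta_t)\ge-2\eta_t$. Hence

$$\langle\lambda_t,v_t-x_{t-1}\rangle\le\sum_s|\lambda_t(s)|\le\Lambda_t-\Lambda_{t-1}+4S\eta_t. \tag{19}$$

**Geometric weights.** The bound (3) is trivial for $\eta>1/2$, so let $\sigma=\eta\le1/2$. For $a,b\ge\sigma$ we have $|\log(a/b)|\le2|\sqrt a-\sqrt b|/\sqrt\sigma$. Therefore

$$|2\eta\Lambda_t|\le4\sqrt{S\eta D_t}\le\min\{D_t+4S\eta,\ \tfrac12D_t+8S\eta\}. \tag{20}$$

Set $V_t=E_t-2\eta\Lambda_t$. By (18)–(20),

$$V_t\le(1-\eta)V_{t-1}-\eta(D_{t-1}+2\eta\Lambda_{t-1})+8S\eta^2\le(1-\eta)V_{t-1}+12S\eta^2.$$

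By (17) and (20), $\frac12E_t-8S\eta\le V_t\le2E_t+4S\eta$. Thus $V_T\le2(1-\eta)^TE_0+12S\eta$, and

$$E_T\le4(1-\eta)^TE_0+40S\eta.$$

Together with the bounds on the gap and on $E_0$, this proves (3).

**Uniform weights.** Let $\sigma=1/T$ and $\eta_t=1/(t+1)$. Multiplying (18) by $t+1$ and summing gives

$$(T+1)E_T\le E_0+2\sum_{t=1}^T\langle\lambda_t,v_t-x_{t-1}\rangle.$$

For $t\le S$ we use $-1\le\lambda_t\le\log(2T/t)$. These terms sum to at most $S(\log(2T/S)+2)$. By (19) and Jensen's inequality, the terms with $t>S$ sum to at most

$$\sum_s\log(1+Tx_T(s))+4S\log\frac TS\le S\log\Big(1+\frac TS\Big)+4S\log\frac TS.$$

Hence $E_T+S\sigma=O\big(\frac ST\log\frac TS\big)$ for $T\ge2S$. ∎

#### A.1.6 Proof of Theorem 3

**(a)** Geometric weights have $\alpha_0=(1-\eta)^T$, $\alpha_T=\eta$ and $\sum_{t\ge1}\alpha_t\eta_t\le\eta$. The upper bound follows from Theorem 1 and the trivial bound $G_0\le\log S$, which also covers $\eta>2/3$.

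For the lower bound, apply Proposition 1 to the last $\min\{n,T\}$ indices. Their weight together with $\alpha_0$ is at least $(1-\eta)^T$. It is also at least $1-(1-\eta)^n\ge\frac12\min\{1,n\eta\}$.

**(b)** We first note that for $T\ge2S$,

$$\inf_\eta\,\min\{1,(1-\eta)^T+S\eta\}\asymp\frac ST\log\frac TS. \tag{21}$$

The choice $\eta=\log(T/S)/T$ gives the upper bound. For the lower bound, the term $S\eta$ suffices when $\eta\ge\log(T/S)/(4T)$. For smaller η,

$$(1-\eta)^T\ge e^{-2\eta T}\ge\sqrt{S/T}\ge\frac ST\log\frac TS.$$

*Geometric weights.* For $\sigma=0$, combine (a) with (21). For arbitrary σ, the lower bound follows from Proposition 2, the last statement of Proposition 1, and (21). The upper bound follows from (3) with $\eta=2\log(T/S)/T$, because $(S/T)^2\log S\le S/T$.

*Best weights.* Divide $\{1,\dots,T\}$ into $\lceil T/n\rceil$ blocks of at most $n$ consecutive indices. For some block, its weight plus $\alpha_0$ is at least $1/\lceil T/n\rceil$. Proposition 1 then gives $G_0\ge c\frac ST\log S$ for every schedule. For $\alpha_t\propto t+1$ we have $\eta_t=\frac2{t+2}$, $\alpha_0\le\alpha_T=\frac2{T+2}$ and $\sum_{t\ge1}\alpha_t\eta_t\le\frac4{T+2}$. Theorem 1 gives the matching upper bound.

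*Uniform weights.* Here $\sum_{t\ge1}\alpha_t\eta_t\le\frac{\log(T+1)}{T+1}$, so Theorem 1 gives $G_0=O(\frac ST\log T)$. The bound for every schedule and Proposition 3 give the two terms of the matching lower bound. For the best σ, combine Proposition 3 with Theorem 2.

**(c)** By (3), it suffices to take $\eta=\sigma=\frac\varepsilon{90S}$ and $T\ge\frac{90S}\varepsilon\log\frac{8\log S}\varepsilon$.

Conversely, suppose $G_\sigma(S,\mathrm{geo}(\eta))\le\varepsilon$, with ε below a sufficiently small absolute constant. Proposition 2 forces $\eta=O(\varepsilon/S)$, and in particular $\eta\le1/2$. Proposition 1 gives $e^{-2\eta T}\log2n\le6\varepsilon$. Hence

$$T\ge\frac1{2\eta}\log\frac{\log2n}{6\varepsilon}\ge c\,\frac S\varepsilon\log\frac{\log S}\varepsilon.\qquad∎$$
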